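# Rounding with Dominoes: The Four-Thirds Bound for Planar Cycle-Cut Solutions of the Traveling Salesman Problem (TSP)

Claude

*Autonomous unpublished manuscript*

Call a solution $x$ of the subtour relaxation of the symmetric TSP *shrinkable* if repeatedly shrinking edges of value 1 reduces it to two nodes. Equivalently, the cities can be split recursively by dominoes of weight zero. Every cycle-cut solution, in the sense of Jin, Klein, and Williamson, has this property. We prove that if $x$ is shrinkable and its support graph is planar, then there is a random spanning closed walk that uses each edge $e$ at most $\frac43x_e$ times in expectation. The four-thirds conjecture therefore holds for every metric instance with such an optimal solution, and a tour meeting the bound can be found from $x$ in $O(n^3)$ time. The constant is best possible. For cycle-cut solutions the bound was previously known in the half-integral case, which our proof also covers. The planar class contains vertices of the subtour polytope with exponentially large denominators. We do not settle the conjecture for all planar supports or for all cycle-cut solutions.

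*Key words*: traveling salesman problem; subtour relaxation; integrality gap; dominoes; planar graphs

## 1. Introduction

An instance of the symmetric *traveling salesman problem* (TSP) is a complete graph $G=(V,E)$ on $n\ge3$ cities with nonnegative edge costs $c$. A *tour* is a Hamiltonian cycle, and the instance is *metric* if $c$ satisfies the triangle inequality. Write $\delta(S)$ for the set of edges leaving $S\subseteq V$, and $x(F)$ for $\sum(x_e\colon e\in F)$. The cutting-plane method of Dantzig et al. (1954) begins by minimizing $cx$ over the *subtour polytope* $\mathrm{SEP}(n)$, defined by

$$x(\delta(\{v\}))=2\quad(v\in V),\qquad x(\delta(S))\ge2\quad(\varnothing\ne S\subsetneq V),\qquad x\ge0.$$

The gap between this bound and the cost of an optimal tour is what further cutting planes must close. The *four-thirds conjecture* says that their ratio is at most $4/3$ on metric instances (see Goemans 1995). Wolsey (1980) proved the bound $3/2$, and Karlin et al. (2022) lowered it by a very small constant.

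Cook et al. (2007) showed that the domino-parity (DP) inequalities of Letchford (2000) close a large part of the gap in practice. Their computations combine three tools: dominoes of small weight, the shrinking of edges of value 1, and the dual of a planar support graph. In this paper we use the same three tools to construct tours, and so to bound the gap from the other side.

We prove the four-thirds bound at every point $x\in\mathrm{SEP}(n)$ that has a planar support graph and can be reduced to two nodes by repeatedly shrinking edges of value 1. No assumption is made on the denominators of $x$, and the costs may be any metric.

The closest earlier result is that of Jin et al. (2023). They introduced *cycle-cut* points, which can all be reduced to two nodes in this way, and proved the four-thirds bound for those that are half-integral. They asked whether half-integrality can be removed. We answer this question for planar supports, and we also recover their bound for half-integral points with arbitrary support. Jin et al. (2026) analyze the maximum-entropy algorithm on the half-integral class and obtain the ratio $10/7$.

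The other four-thirds theorems we know for arbitrary metric costs require half-integrality or a very sparse support. Boyd and Carr (2011) treat half-integral vertices whose fractional edges form disjoint triangles. Bhattacharjee (2026) treats half-integral points that decompose into closed trails of length at most four. Villa et al. (2025) treat optimal solutions with at most $n+6$ positive entries, a limit since raised to $n+8$ (see Bhattacharjee 2026). Our theorem applies to every planar vertex with $2n-3$ positive entries, the largest number possible, and such vertices can have exponentially large denominators.

We take the outline of the construction from Jin et al. (2023). Working down a hierarchy of tight sets, we join two sibling sets by one edge with probability $2/3$ and by two edges otherwise. They maintain this probability with a finite Markov chain on the four half-edges leaving a set. For general $x$ a set may have arbitrarily many outgoing edges, with arbitrary values. We replace these edges by a circle of length 2, and exhibit one distribution on the circle that reproduces itself however the set is split.

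Section 2 defines the class of points and states the main theorem. The distribution on the circle is studied in Section 3 and used to build a tour in Section 4. Section 5 gives a deterministic algorithm. Section 6 shows that the constant is sharp and describes what the theorem does and does not cover.

## 2. Dominoes and Shrinking

Fix $x\in\mathrm{SEP}(n)$. Its *support graph* $G^*$ has node set $V$ and the edges $e$ with $x_e>0$. From now on all edge sets are taken in $G^*$. For disjoint $A,B\subseteq V$, let $E(A:B)$ be the set of edges between $A$ and $B$.

A set $S$ is *tight* if $x(\delta(S))=2$. A tight set induces a connected subgraph of $G^*$, since a set with two components has $x(\delta(S))\ge4$.

A *domino* is a pair $\{A,B\}$ of disjoint nonempty sets such that $C=V\setminus(A\cup B)$ is nonempty. Following Cook et al. (2007), its *weight* is

$$x(\delta(A\cup B))+x(E(A:B))-3=\tfrac12\bigl(x(\delta(A))+x(\delta(B))+x(\delta(C))\bigr)-3.$$

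We call $E(A:B)$, $E(A:C)$, and $E(B:C)$ the *bundles* of the domino. The weight is zero exactly when $A$, $B$, and $C$ are all tight. In that case each bundle has total value 1.

### 2.1. Domino Trees

If $x_{uv}=1$, then *shrinking* $uv$ merges $u$ and $v$, deletes the edge between them, and adds the values of parallel edges. The resulting vector $x/uv$ again satisfies the degree and cut constraints. We say that $x$ is *shrinkable* if some sequence of such steps leaves only two nodes.

The safe-shrinking rule of Padberg and Rinaldi (1991) and Cook et al. (2007) also asks for a node $t$ with $x_{ut}+x_{vt}=1$. We do not impose that condition, so a shrinkable point can lie far from the convex hull of tours.

A *domino tree* for $x$ consists of a city $r$ and a laminar family $\mathcal L$ of tight subsets of $S_0=V\setminus\{r\}$ with two properties.

- The family contains $S_0$ and every singleton subset of $S_0$.
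- Each nonsingleton $S\in\mathcal L$ is the disjoint union of two members $A,B\in\mathcal L$, called its *children*.

The children of $S$ form a domino of weight zero, which we call the domino of $S$. The edge set of $G^*$ is partitioned into $\delta(\{r\})$ and the bundles $E(A:B)$ that join siblings.

Jin et al. (2023) call $x$ a *cycle-cut* point if every nonsingleton tight set is the union of two smaller tight sets.

**Lemma 1.** *Let $x\in\mathrm{SEP}(n)$.*

(i) *$x$ is shrinkable if and only if it has a domino tree.*

(ii) *If $x$ is shrinkable and $x_{uv}=1$, then $x/uv$ is shrinkable.*

(iii) *Every cycle-cut point is shrinkable.*

**Proof.** (i) Given a domino tree, shrink siblings from the bottom up. Conversely, record a successful shrinking sequence as a tree with leaf set $V$, and join the last two nodes by an edge. Every inner node of this tree has degree three, and every tree edge divides $V$ into two tight sets. Choose a leaf $r$, and take for $\mathcal L$ the sides that avoid $r$.

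(ii) We use induction on $n$, the case $n=3$ being trivial. Let $ab$ be the first edge of a successful sequence. If $ab=uv$, there is nothing to prove. If the two edges share one end, that node has no other edges, and $x/uv$ is isomorphic to $x/ab$. If they are disjoint, then $(x/ab)/uv$ is shrinkable by induction. This vector equals $(x/uv)/ab$, so $x/uv$ is shrinkable.

(iii) Let $S=A\cup B$, where $A$ and $B$ are tight proper subsets of the tight set $S$. Both $A\setminus B$ and $B\setminus A$ are nonempty, and

$$x(\delta(A\setminus B))+x(\delta(B\setminus A))\le x(\delta(A))+x(\delta(B))=4.$$

Hence $A\setminus B$ is tight, and $S$ is the disjoint union of the tight sets $A\setminus B$ and $B$. Splitting recursively from $S_0$ gives a domino tree. □

By (ii), edges of value 1 may be shrunk in any order. This tests whether $x$ is shrinkable, and produces a domino tree if it is, in $O(n^3)$ time.

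### 2.2. Ordering the Cuts

Let $S\in\mathcal L$ have children $A$ and $B$, and let $C=V\setminus S$. Each bundle of this domino lies in exactly two of the cuts $\delta(A)$, $\delta(B)$, and $\delta(S)=\delta(C)$.

A domino tree is *orderable* if every cut $\delta(S)$, $S\in\mathcal L$, can be given a cyclic order so that the following hold for each domino of the tree.

- Each bundle is consecutive in both of the domino's cuts that contain it.
- The two linear orders that the bundle inherits are equal or are reverses of each other.

The planar case of the next lemma rests on the correspondence between dominoes and triples of dual paths, due to Letchford (2000).

**Lemma 2.** *If $G^*$ is planar, or if $x$ is half-integral, then every domino tree for $x$ is orderable.*

**Proof.** Suppose first that $G^*$ is embedded in the plane. For $S\in\mathcal L$, both $S$ and $V\setminus S$ induce connected subgraphs. Thus $\delta(S)$ is a cycle in the planar dual, and we order it along that cycle. It suffices to show that each bundle is a path in the dual.

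Let $J$ be the subgraph of the dual formed by the three bundles of a domino of the tree. It is connected and has minimum degree at least two. Its even subgraphs correspond to the cuts of $G^*$ that are contained in the union of the bundles. As $A$, $B$, and $C$ induce connected subgraphs, these cuts are $\varnothing$, $\delta(A)$, $\delta(B)$, and $\delta(C)$. The cycle space of $J$ therefore has dimension two, and

$$\sum\bigl(\deg_J(v)-2\colon v\in V(J)\bigr)=2.$$

The union of any two bundles is a cycle, so all three bundles have the same odd-degree nodes. Each such node has degree at least three in $J$, so there are at most two of them. A bundle is a nonempty proper subset of a cycle, and hence a disjoint union of paths. Having at most two odd-degree nodes, it is a single path.

Now suppose that $x$ is half-integral, so that every bundle has at most two edges. The domino of the parent of $S$ divides $\delta(S)$ into two bundles $U_1,U_2$. The domino of $S$ divides it into two bundles $W_1,W_2$. If only one of these partitions exists, use it for both. List the edges of $\delta(S)$ in the cyclic order

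$$U_1\cap W_1,\quad U_1\cap W_2,\quad U_2\cap W_2,\quad U_2\cap W_1.$$

All four bundles are consecutive. Any two orders of a set with at most two elements agree up to reversal. □

A *graphical tour* is a vector $\tau$ of nonnegative integers such that $\tau_e$ copies of each edge $e$ form a connected multigraph on $V$ with even degrees. If $c$ is metric, shortcutting an Euler tour of this multigraph gives a tour of cost at most $c\tau$.

**Theorem 3.** *If $x\in\mathrm{SEP}(n)$ has an orderable domino tree, then there is a random graphical tour $\tau$ in $G^*$ with*

$$\mathbb E[\tau_e]\le\tfrac43\,x_e\qquad\text{for every edge }e.$$

**Corollary 4.** *Let $x\in\mathrm{SEP}(n)$ be shrinkable, and suppose that $G^*$ is planar or that $x$ is half-integral. For any metric costs $c$, a tour of cost at most $\frac43cx$ can be found deterministically in $O(n^3)$ arithmetic operations. In particular, the four-thirds conjecture holds for every metric instance whose subtour relaxation has such an optimal solution.*

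Theorem 3 is proved in Section 4 and Corollary 4 in Section 5.

## 3. Random Points on a Circle

Let $\Gamma$ be a circle of length 2, with distance measured along the shorter arc. Define a distribution $\mu$ on subsets $P$ of $\Gamma$ as follows.

- With probability $1/9$, the set $P$ is empty.
- With probability $8/9$, it is a uniformly random unordered pair of points at distance at least $1/2$.

This distribution is invariant under all rotations and reflections of $\Gamma$. Its expected size is $16/9$, so an arc of length $\ell$ contains $\frac89\ell$ points of $P$ in expectation. We ignore events of probability zero throughout.

### 3.1. Cutting the Circle in Half

Divide $\Gamma$ into two half-circles. Give each half a coordinate in $[0,1]$, measured from the same common endpoint. Define

$$X=\{(p,q)\in[0,1]^2\colon \tfrac12\le p+q\le\tfrac32\},\qquad Y=\{\{p,q\}\subseteq[0,1]\colon |p-q|\ge\tfrac12\}.$$

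**Lemma 5.** *For any such division, $P$ has distribution $\mu$ if and only if it is distributed as follows.*

(a) *With probability $2/3$, it has one point in each half, and their coordinates are uniform on $X$.*

(b) *With probability $1/9$, it is a pair in the first half, uniform on $Y$.*

(c) *With probability $1/9$, it is a pair in the second half, uniform on $Y$.*

(d) *With probability $1/9$, it is empty.*

**Proof.** Points with coordinates $p$ and $q$ in different halves are at distance $\min(p+q,\,2-p-q)$. In the same half they are at distance $|p-q|$. The admissible pairs therefore consist of one copy of $X$, which has area $3/4$, and two copies of $Y$, each of area $1/8$. The total area is 1, so $\mu$ has density $8/9$ on each of these regions. □

### 3.2. Adding a Third Point

When a set is split, the point on the new bundle must suit both children at once. The next lemma provides such a point for each of the two relative orientations of the children.

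**Lemma 6.** *Let $(a,b)$ be uniform on $X$.*

(i) *There is a random $z\in[0,1]$ such that $(a,z)$ and $(b,z)$ are both uniform on $X$.*

(ii) *There is a random $z\in[0,1]$ such that $(a,z)$ and $(b,1-z)$ are both uniform on $X$.*

**Proof.** (i) Let $z=\frac32-a-b$. The condition $(a,b)\in X$ is equivalent to $a,b,z\in[0,1]$, which is symmetric in the three variables. Thus $(a,b)\mapsto(a,z)$ and $(a,b)\mapsto(b,z)$ are area-preserving bijections of $X$.

(ii) Write $\operatorname{diam}$ for the largest element of a set minus the smallest, and let

$$R=\{(y,y')\colon \operatorname{diam}\{\tfrac12,y,y'\}\le\tfrac12\}.$$

Then $(p,q)\in X$ if and only if $(p,1-q)\in R$. Hence $(y_1,y_2)=(a,1-b)$ is uniform on $R$, with density $4/3$.

Given $(y_1,y_2)$, draw $y_3$ with density $4D$ on the set where $D\le\frac12$, and density zero elsewhere, where

$$D=\operatorname{diam}\{\tfrac12,y_1,y_2,y_3\}.$$

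To check that this is a probability density, put $d=\operatorname{diam}\{\frac12,y_1,y_2\}$. We have $D=d$ on an interval of length $d$, and $D$ increases at unit rate on either side of that interval. The integral is therefore

$$4\Bigl(d^2+2\int_d^{1/2}s\,ds\Bigr)=1.$$

The joint density of $(y_1,y_2,y_3)$ is $\frac{16}3D$ where $D\le\frac12$, and zero elsewhere. It is symmetric in the three variables, so $(y_1,y_3)$ and $(y_2,y_3)$ are also uniform on $R$.

Let $z=1-y_3$. Then $(a,1-z)$ is uniform on $R$, so $(a,z)$ is uniform on $X$. Also $(1-b,1-z)$ is uniform on $R$. Since $R$ is invariant under $(y,y')\mapsto(1-y,1-y')$, the pair $(b,z)$ is uniform on $R$. Hence $(b,1-z)$ is uniform on $X$. □

## 4. Building a Tour

We now prove Theorem 3. Fix an orderable domino tree and its cyclic orders.

### 4.1. Coordinates on a Domino

For each $S\in\mathcal L$ take a circle $\Gamma_S$ of length 2. Divide it into arcs in the cyclic order of $\delta(S)$, giving edge $e$ an arc of length $x_e$. The *label* of a point of $\Gamma_S$ is the edge whose arc contains it.

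Let $S$ have children $A$ and $B$, and let $C=V\setminus S$. Each bundle of this domino has value 1, so it fills half of two of the circles $\Gamma_S$, $\Gamma_A$, $\Gamma_B$. By orderability, some isometry between these two open half-circles preserves labels. Fix one for each bundle, and use it to identify the two half-circles.

Choose a common endpoint of the two halves of $\Gamma_S$. Measuring from it gives a coordinate $a$ on $E(A:C)$ and a coordinate $b$ on $E(B:C)$. On $\Gamma_A$, let $z$ measure distance along $E(A:B)$ from the point where $a=0$. On $\Gamma_B$, let $z'$ measure distance along $E(A:B)$ from the point where $b=0$. The three circles now carry coordinates of the kind used in Lemma 5:

$$(a,b)\ \text{on }\Gamma_S,\qquad(a,z)\ \text{on }\Gamma_A,\qquad(b,z')\ \text{on }\Gamma_B.$$

Both $z$ and $z'$ measure arc length on the same half-circle. We call the domino *straight* if $z'=z$, and *twisted* if $z'=1-z$. All these choices are made before any sampling.

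### 4.2. The Rounding Algorithm

Algorithm 1 assigns a set $P_S\subseteq\Gamma_S$ of zero or two points to every $S\in\mathcal L$. Each draw uses fresh randomness.

**Algorithm 1.** Rounding Along a Domino Tree

1. Set $\tau\leftarrow0$, and draw $P_{S_0}$ from $\mu$ on $\Gamma_{S_0}$.
2. For each point of $P_{S_0}$, add one copy of its label to $\tau$.
3. **if** $P_{S_0}=\varnothing$ **then** add two copies of an edge $e\in\delta(\{r\})$, chosen with probability $x_e/2$.
4. **for all** nonsingleton $S\in\mathcal L$, parents before children, **do**
5. &emsp;Let $A,B$ be the children of $S$. Let $Q_A$ and $Q_B$ be the parts of $P_S$ in the halves $E(A:C)$ and $E(B:C)$.
6. &emsp;**if** $|Q_A|=|Q_B|=1$ **then** let $Z$ consist of one point $z$ on $E(A:B)$. Draw it given $(a,b)$ by Lemma 6(i) if the domino is straight, and by Lemma 6(ii) if it is twisted.
7. &emsp;**else if** $P_S=\varnothing$ **then** let $Z$ be a pair of points on $E(A:B)$, uniform on $Y$.
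8. &emsp;**else** set $Z\leftarrow\varnothing$, and add two copies of an edge $e\in E(A:B)$, chosen with probability $x_e$.
9. &emsp;For each point of $Z$, add one copy of its label to $\tau$.
10. &emsp;Set $P_A\leftarrow Q_A\cup Z$ and $P_B\leftarrow Q_B\cup Z$.
11. **end for**
12. **return** $\tau$

### 4.3. Proof of the Four-Thirds Bound

**Claim 1.** *For every $S\in\mathcal L$, the set $P_S$ has distribution $\mu$ on $\Gamma_S$.*

**Proof.** This holds for $S_0$. Suppose it holds for a set $S$ with children $A$ and $B$. By Lemmas 5 and 6, the possible outcomes are as follows.

| $P_S$ | Probability | $P_A$ | $P_B$ |
|---|---|---|---|
| one point in each half | $2/3$ | $(a,z)$, uniform on $X$ | $(b,z')$, uniform on $X$ |
| a pair on $E(A:C)$ | $1/9$ | the same pair | empty |
| a pair on $E(B:C)$ | $1/9$ | empty | the same pair |
| empty | $1/9$ | a pair on $E(A:B)$ | the same pair |

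In the last three rows the pair is uniform on $Y$. For the last row this holds in both coordinates $z$ and $z'$, because $Y$ is invariant under $p\mapsto1-p$. The columns for $P_A$ and $P_B$ each list exactly the four cases of Lemma 5. Both sets therefore have distribution $\mu$. □

When $A$ is split in its turn, its circle is in general divided at a different pair of antipodal points. Lemma 5 holds for every such division, so the induction needs no relation between successive splits.

**Claim 2.** *The vector $\tau$ is a graphical tour.*

**Proof.** Let $F$ be the multiset of edges added in Steps 2 and 9. We show that, for each $S\in\mathcal L$, the edges of $F$ in $\delta(S)$ are the labels of $P_S$, counted with multiplicity.

This is true for $S_0$, since Step 9 adds no edge incident with $r$. Suppose it is true for $S$. The cut $\delta(A)$ is the disjoint union of $E(A:C)$ and $E(A:B)$. The edges of $F$ in the first bundle are the labels of $Q_A$. Those in the second are the labels of $Z$, since only the iteration for $S$ adds edges to that bundle. The statement follows for $A$, and likewise for $B$.

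Applying it to $S_0$ and to the singletons shows that every city has degree zero or two in $F$. Steps 3 and 8 add doubled edges, so all degrees in $\tau$ are even.

Every bundle joining two siblings receives at least one edge. By induction from the singletons, $\tau$ induces a connected multigraph on each member of $\mathcal L$, including $S_0$. Step 2 or Step 3 joins $r$ to $S_0$. □

**Claim 3.** *We have $\mathbb E[\tau_e]=x_e$ if $e$ is incident with $r$, and $\mathbb E[\tau_e]=\frac43x_e$ otherwise.*

**Proof.** Let $e\in E(A:B)$, where $A$ and $B$ are siblings. The number of copies of $e$ added in Step 9 is the number of points of $P_A$ in the arc of $e$. By Claim 1, its expectation is $\frac89x_e$. Step 8 is reached with probability $2/9$, and then adds $2x_e$ copies of $e$ in expectation. Thus

$$\mathbb E[\tau_e]=\tfrac89x_e+\tfrac29\cdot2x_e=\tfrac43x_e.$$

For $e\in\delta(\{r\})$, Steps 2 and 3 contribute $\frac89x_e+\frac19\cdot2\cdot\frac{x_e}2=x_e$. □

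Claims 2 and 3 prove Theorem 3.

## 5. A Deterministic Algorithm

Every outcome of Algorithm 1 selects zero or two edges of $F$ in each cut of the tree. We can optimize over all selections of this form by dynamic programming. Neither the cyclic orders nor a planar embedding is needed.

For a multiset $Z$ of edges from a nonempty edge set $W$, let $c_W(Z)$ be the total cost of $Z$ if $Z\ne\varnothing$. Let $c_W(\varnothing)=2\min(c_e\colon e\in W)$.

For $S\in\mathcal L$ and a multiset $Q$ of zero or two edges of $\delta(S)$, define $f(S,Q)$ as follows. If $S$ is a singleton, $f(S,Q)=0$. Otherwise let $A,B$ be the children of $S$, and split $Q$ into its parts $Q_A$ and $Q_B$ incident with $A$ and $B$. Then

$$f(S,Q)=\min_Z\ \bigl(c_{E(A:B)}(Z)+f(A,Q_A+Z)+f(B,Q_B+Z)\bigr).\tag{1}$$

Here $+$ denotes multiset union. The minimum is over multisets $Z$ of edges from $E(A:B)$ such that $Q_A+Z$ and $Q_B+Z$ each have size zero or two. Finally, compute

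$$\min_Q\ \bigl(c_{\delta(S_0)}(Q)+f(S_0,Q)\bigr).\tag{2}$$

**Proof of Corollary 4.** Find a domino tree as in Section 2.1. It is orderable by Lemma 2.

Take optimal choices in (1) and (2). Whenever a chosen multiset $Z$, or the multiset $Q$ at the root, is empty, double a cheapest edge of the corresponding edge set. The argument for Claim 2 shows that the result is a graphical tour, and its cost is the value of (2).

Each outcome $\tau$ of Algorithm 1 gives feasible choices whose value is at most $c\tau$. Therefore (2) is at most $\mathbb E[c\tau]\le\frac43cx$. Shortcutting gives the required tour.

Let $m$ be the number of edges of $G^*$. For each $S$ there are $O(m^2)$ multisets $Q$. A nonempty $Q$ allows at most $|E(A:B)|$ choices of $Z$, and the empty one allows $O(|E(A:B)|^2)$. The bundles joining siblings are disjoint, so the total work is $O(m^3)$. Finally, $m\le3n$ if $G^*$ is planar, and $m\le2n$ if $x$ is half-integral. □

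## 6. Scope of the Result

### 6.1. The Constant Is Best Possible

The standard lower-bound example for the conjecture lies in our class. Take two triangles whose edges have value $1/2$. Join corresponding corners by three disjoint paths, each with $k\ge2$ edges of value 1. This point of $\mathrm{SEP}(3k+3)$ has planar support. It is shrinkable, since shrinking the three paths leaves a triangle with values 1.

Let $c$ be the distance in $G^*$ with unit edge lengths. Then $cx=3k+3$, which is optimal because every edge costs at least 1. Any tour expands into a graphical tour of $G^*$ of the same cost. Along each path the multiplicities have a common parity, and at most one of them is zero. An odd path therefore costs at least $k$, and an even path at least $2(k-1)$. The first edges of the three paths form a cut, so the paths cannot all be odd. Every tour thus costs at least $4k-2$, and the ratio tends to $4/3$.

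The example also explains the probability $2/3$ in Lemma 5. Cutting each path at one edge gives three dominoes of weight zero whose bundles $E(A:B)$ together form a cut. This is a violated DP inequality. A graphical tour uses at most two of these three bundles an odd number of times, so no distribution can make each of them odd with probability above $2/3$.

### 6.2. Vertices with Large Denominators

Let $x$ be a vertex of $\mathrm{SEP}(n)$ whose support has $m$ edges. By uncrossing, $x$ is determined on its support by $m$ linearly independent tight cut constraints whose sets form a laminar family on $V\setminus\{r\}$ (Cornuéjols et al. 1985). Such a family has at most $2n-3$ members, with equality only if it is a domino tree. This gives the following consequence of Corollary 4.

**Corollary 7.** *If $x$ is a vertex of $\mathrm{SEP}(n)$ whose support is planar and has $2n-3$ edges, then for every metric $c$ there is a tour of cost at most $\frac43cx$.*

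Pritchard (2011) constructs an infinite family of such vertices in which the smallest positive entry is the reciprocal of the Fibonacci number $F_{n/2}$. Being vertices, they are not convex combinations of half-integral points of $\mathrm{SEP}(n)$. For large $n$, none of the half-integral or sparse-support theorems cited in Section 1 applies to them.

### 6.3. Remaining Cases

Each hypothesis of Theorem 3 excludes points of interest.

First, a planar point need not be shrinkable. Replace each node of $K_4$ by a triangle with values $1/2$, and each edge by a path with values 1. Shrinking stops at an octahedron whose edges all have value $1/2$. Extending the theorem to all planar supports would require a rule for sets that divide into three or more tight parts.

Second, our proof uses orderability in an essential way: it makes the two halves of each cut into arcs, and Lemma 5 applies only to arcs. We leave open the four-thirds bound for shrinkable points that have no orderable domino tree. By Lemma 2, such a point is neither planar nor half-integral.

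## References

Bhattacharjee, R. 2026. A four-thirds bound for short trail decompositions of half-integral TSP points. arXiv:2612.42422.

Boyd, S., R. Carr. 2011. Finding low cost TSP and 2-matching solutions using certain half-integer subtour vertices. *Discrete Optim.* **8** 525–539.

Cook, W., D. G. Espinoza, M. Goycoolea. 2007. Computing with domino-parity inequalities for the traveling salesman problem (TSP). *INFORMS J. Comput.* **19** 356–365.

Cornuéjols, G., J. Fonlupt, D. Naddef. 1985. The traveling salesman problem on a graph and some related integer polyhedra. *Math. Programming* **33** 1–27.

Dantzig, G., R. Fulkerson, S. Johnson. 1954. Solution of a large-scale traveling salesman problem. *Oper. Res.* **2** 393–410.

Goemans, M. X. 1995. Worst-case comparison of valid inequalities for the TSP. *Math. Programming* **69** 335–349.

Jin, B., N. Klein, D. P. Williamson. 2023. A 4/3-approximation algorithm for half-integral cycle cut instances of the TSP. *Proc. IPCO 2023*, Lecture Notes in Computer Science 13904. Springer, 217–230.

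Jin, B., N. Klein, D. P. Williamson. 2026. Maximum entropy is a 10/7-approximation algorithm for the TSP on half-integral cycle cut instances. arXiv:2607.01536.

Karlin, A. R., N. Klein, S. Oveis Gharan. 2022. A (slightly) improved bound on the integrality gap of the subtour LP for TSP. *Proc. 63rd IEEE Sympos. Foundations Comput. Sci.* 832–843.

Letchford, A. N. 2000. Separating a superclass of comb inequalities in planar graphs. *Math. Oper. Res.* **25** 443–454.

Padberg, M., G. Rinaldi. 1991. A branch-and-cut algorithm for the resolution of large-scale symmetric traveling salesman problems. *SIAM Rev.* **33** 60–100.

Pritchard, D. 2011. $k$-edge-connectivity: Approximation and LP relaxation. *Proc. WAOA 2010*, Lecture Notes in Computer Science 6534. Springer, 225–236.

Villa, T., E. Vercesi, J. Barta, M. Mastrolilli. 2025. The integrality gap of the traveling salesman problem is 4/3 if the LP solution has at most $n+6$ non-zero components. Preprint.

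Wolsey, L. A. 1980. Heuristic analysis, linear programming and branch and bound. *Math. Programming Stud.* **13** 121–134.
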